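\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adversarial Examples from Noisy Parities,\\ at the Optimal Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bubeck, Lee, Price and Razenshteyn (arXiv:1811.06418), followed by Degwekar, Nakkiran and Vaikuntanathan, gave classification tasks that are hard to learn even though some classifier (i) tolerates perturbations of a constant fraction of the norm of the examples and (ii) is a circuit of polynomial size. We bring both properties to their limit. (i') Assume only that one-way functions exist. For data in the unit ball having an efficient classifier of robust radius $R\ge 1/\sqrt2$, the radius that a polynomial-time learner can guarantee is \emph{exactly} $\sqrt{2R^2-1}$. For $R<1/\sqrt2$ it cannot beat chance, even without perturbations. (ii') Under the subexponential hardness of learning parity with noise, the same holds when the robust classifier is a ReLU network with \emph{one hidden layer} and \emph{almost linear size}. Below the threshold $1/\sqrt2$, one class can moreover be uniform on the cube and the other pseudo-random.
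\end{abstract}

\section{Introduction}

Background on computational barriers to robust learning can be found in \cite{BPR}, \cite{BLPR} and \cite{DNV}, which we call BPR, BLPR and DNV. These papers show that a robust classifier may exist and yet be out of reach of every efficient learner. Our purpose is to determine how robust, and how simple, such a classifier can be.

We first fix the setting. A \emph{task} is a pair of distributions $\cD_0,\cD_1$ on $\R^N$. A classifier $h:\R^N\to\{0,1\}$ is \emph{$\eps$-robust} if
\begin{equation}\label{eq:robust}
\Pr_{X\sim\cD_b}\big(h\equiv b\text{ on }B(X,\eps)\big)\ge0.99\qquad\text{for }b=0,1,
\end{equation}
where $B(x,\eps)$ is a closed ball, Euclidean unless stated otherwise. The average of these two probabilities is the \emph{$\eps$-robust accuracy} of $h$. A \emph{learner} is a randomized polynomial-time algorithm that receives samples from both distributions and outputs an arbitrary circuit $h$. Real numbers are given with polynomially many bits. BLPR call a classifier \emph{maximally robust} when $\eps$ is of the order of the diameter of the supports.

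In the task of BLPR, $\cD_0$ is uniform on the cube and $\cD_1$ is the output of a trapdoor pseudo-random generator, which is secure under the quadratic residuosity assumption. DNV observed that the \emph{efficient} classifier for this task is only known to tolerate a constant number of flipped bits. By encoding a pseudo-random function with an error-correcting code, they obtained from any one-way function a hard task whose efficient classifier tolerates $N/8$ flips, and they indicated how to approach $N/4$. With the cube scaled to the unit sphere, rounding turns these bounds into Euclidean radii $1/\sqrt8$ and $1/2$. Their classifier runs a decoder and then a pseudo-random function, and neither class looks uniform. Three questions remain.
\begin{enumerate}
\item How large can the radius of a hard task be, and what can be learned beyond that point?
\item Can the robust classifier be a small and shallow neural network?
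\item Can the task be ``uniform against pseudo-random'', as in BLPR, under a standard assumption?
\end{enumerate}

We answer all three. For tasks in the unit ball with an efficient $R$-robust classifier, the best radius a learner can guarantee is
\begin{equation}\label{eq:curve}
\eps^*(R)=\sqrt{\max\{2R^2-1,\,0\}}.
\end{equation}
A halfspace approaches this radius, and no learner exceeds it if one-way functions exist, an assumption implied by that of BLPR. Our main result, Theorem~\ref{thm:main}, gives the same lower bound when the robust classifier is a ReLU network with one hidden layer and $N^{1+o(1)}$ nonzero parameters. In particular, for every $R<1/\sqrt2$ such a network separates the uniform distribution on $\{\pm1\}^N$ from a pseudo-random one, against all perturbations of norm $R\sqrt N$. With unbounded time it can be found from $O(\log^4N)$ samples, yet no learner beats chance, even when handed a complete description of the task. The radius and the depth are optimal, and so is the size up to a factor $N^{o(1)}$. This result assumes that learning parity with noise (LPN) is subexponentially hard, which is not known to follow from quadratic residuosity.

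The pseudo-random class consists of noisy words of a random linear code. Christ and Gunn \cite{CG} used such words, under the same kind of assumption, to build pseudo-random codes. Their robustness guarantee and its strengthening in \cite{AACDG} concern adversaries who do not hold the key, so they do not give \eqref{eq:robust}. Codes that resist all perturbations were obtained in \cite{CGGMW} from a new conjecture on permuted codes. These works generate their keys efficiently. We only prove that our network exists, which is all that the learning problem requires. Networks with one hidden layer were known to be hard to learn \cite{KS,DV}, but those results do not provide maximal robustness.

The main result is proved in Section~\ref{sec:main}. Its starting point is decoding with preprocessing, due to Aharonov and Regev \cite{AR} for lattices and to Bogdanov, Chatterjee, Li and Vasudevan \cite{BCLV} for codes. Section~\ref{sec:addendum} prepares the ground by establishing \eqref{eq:curve} for general circuits.

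\section{An addendum to maximal robustness}\label{sec:addendum}

The constant hidden in the definition of maximal robustness matters. Once it is large enough, a robust classifier of any kind forces a robust halfspace, and a halfspace can be found efficiently.

\begin{proposition}\label{prop:upper}
Fix $\gamma\in(0,0.01]$. Suppose that the supports of $\cD_0$ and $\cD_1$ each have diameter at most $\Delta$ and lie in $B(0,r)$, where $\Delta>0$ and $r\le\infty$. Suppose that an $R$-robust classifier exists, and that
\[
\lambda:=\sqrt{\max\{R^2-\Delta^2/4,\ 2R^2-r^2,\ 0\}}\ \ge\ \gamma\Delta .
\]
Given $\lambda$ and $\Delta$, a learner finds with probability $0.99$ a halfspace that satisfies \eqref{eq:robust} for $\eps=\lambda-\gamma\Delta$, with $0.99-\gamma$ in place of $0.99$.
\end{proposition}

\begin{proof}
Draw $J=O(N/\gamma^2)$ samples from each class. Call a sample \emph{clean} if the $R$-robust classifier is correct on the ball of radius $R$ around it. By Hoeffding's inequality and the Vapnik--Chervonenkis bound, the following holds with probability $0.99$ for both classes: at least a fraction $0.99-\gamma/2$ of the samples is clean, and the empirical measure of every halfspace is within $\gamma/2$ of its true measure.

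Let $x$ and $y$ range over the clean samples of $\cD_0$ and $\cD_1$ respectively, so that $\|y-x\|>2R$. Let $v$ be the shortest vector in the convex hull of the differences $y-x$. We can write $v=\E Y-\E X$ with $X,Y$ independent and supported on clean samples. If $X'$ is an independent copy of $X$, then $\E\|X-\E X\|^2=\frac12\E\|X-X'\|^2\le\Delta^2/2$, and likewise for $Y$. Also $\ip xy\le r^2-2R^2$. Hence
\[
\|v\|^2\ge\E\|Y-X\|^2-\Delta^2\ge4R^2-\Delta^2
\quad\text{and}\quad
\|v\|^2\ge-4\ip{\E X}{\E Y}\ge8R^2-4r^2,
\]
so $\|v\|\ge2\lambda$.

We now use Maurey's sampling argument. An average of $T=\lceil9/\gamma^4\rceil$ independent copies of $Y-X$ is at mean squared distance at most $\Delta^2/T$ from $v$. So some such average $v'$ satisfies $\|v'-v\|\le\zeta:=\gamma^2\Delta/3$, and $\|v'\|\ge2\lambda-\zeta\ge\gamma\Delta$. Write $y-x=v+u$. Then $\|u\|\le2\Delta$, and $\ip vu\ge0$ by the minimality of $v$. Therefore
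\[
\frac{\ip{v'}{y-x}}{\|v'\|}\ \ge\ \|v'\|-\zeta-\frac{2\zeta\Delta}{\|v'\|}\ \ge\ 2\lambda-2\zeta-\frac{2\zeta}{\gamma}\ >\ 2\eps .
\]
The hyperplane normal to $v'$ that lies halfway between the two sets of clean samples thus has margin more than $\eps$ on all of them. It is specified by $2T+2$ samples. The learner tries all $J^{2T+2}$ such hyperplanes and returns one that has margin more than $\eps$ on a fraction $0.99-\gamma/2$ of the samples of each class. The points with this margin on a given side form a halfspace, whose true measure is then at least $0.99-\gamma$.
\end{proof}

On $\{\pm1\}^N$, tolerating $\delta N$ flips implies that a $\sqrt{2\delta N}$-robust classifier exists. So Proposition~\ref{prop:upper} applies to every constant $\delta>1/4$. In particular the extension to $\delta$ near $1/2$, suggested without proof in DNV, is not possible in the sense of \eqref{eq:robust}.

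For the converse we follow the recipe of DNV. We choose a code with almost orthogonal words and decode it in the Euclidean metric, without rounding.

\begin{theorem}\label{thm:owf}
Assume that one-way functions exist, and fix $\lambda\ge0$. There is a family of tasks in $\R^N$, indexed by keys of $O(N^{1/4})$ bits, whose examples have norm $\sqrt{1+\lambda^2}$ and whose supports have diameter at most $\sqrt2$, with the following properties. Given the key, one can in polynomial time sample the task and compute a classifier with $R$-robust accuracy $1$, where
\[
R^2=\lambda^2+\tfrac12-O(N^{-1/4}).
\]
For a random key, every learner has expected $\lambda$-robust accuracy at most $\frac12+N^{-\omega(1)}$.
\end{theorem}

\begin{proof}
One-way functions yield pseudo-random functions $f_K:\{0,1\}^\kappa\to\{0,1\}$ with $\kappa$-bit keys \cite{HILL,GGM}. Take a prime $q\in[\kappa^2,2\kappa^2]$ and $N=q^2+1$. Other dimensions are reached by padding with zeros. For $w\in\{0,1\}^{\kappa+1}$, let $c_w\in\R^{\F_q\times\F_q}$ be $q^{-1/2}$ times the indicator of the graph of the polynomial with coefficient vector $w$. These are unit vectors, and $0\le\ip{c_w}{c_{w'}}\le\kappa/q\le1/\kappa$ for $w\ne w'$. Let $\cD_b$ be the law of
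\[
x=\big(c_w,\ (2b-1)\lambda\big),\qquad w=(u,\,f_K(u)\oplus b),\qquad u\text{ uniform in }\{0,1\}^\kappa .
\]
The norms and diameters are as claimed. Set $R^2=\lambda^2+\frac12-\frac1\kappa$. Examples with different labels are at squared distance at least $4\lambda^2+2-2/\kappa>4R^2$.

Let $z=(z',z'')$ be within distance $R$ of an example, so that $\|z'\|\le C:=1+R$. The set $E$ of entries of $z'$ that are at least $1/(8\sqrt q)$ has at most $64C^2q$ elements. If $\ip{z'}{c_w}\ge1/4$, then the entries in $E$ contribute at least $1/8$ to this inner product. By Cauchy--Schwarz, the graph of $w$ then meets $E$ in at least $q/(64C^2)$ points. The Guruswami--Sudan algorithm \cite{GS} lists, in polynomial time, all polynomials of degree at most $\kappa$ whose graph meets $E$ in more than $\sqrt{\kappa|E|}=O(q^{3/4})$ points. For large $\kappa$ this list contains every $w$ with $\ip{z'}{c_w}\ge1/4$.

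Using the key, the classifier computes the example and the label belonging to each listed $w\in\{0,1\}^{\kappa+1}$. If one of these examples is within distance $R$ of $z$, it outputs that label, which is correct because the classes are more than $2R$ apart. Otherwise the true example $x$ has $\|z'-c_w\|>3/4$. In that case $(z''-(2b-1)\lambda)^2<R^2-9/16<\lambda^2$, and the classifier reads $b$ from the sign of $z''$.

Finally, if $h\equiv b$ on $B(x,\lambda)$ then $h(c_w,0)=b$. Replacing $f_K$ by a random function changes the probability of the latter event negligibly. After this replacement $c_w$ is independent of $b$ given the training set, unless $u$ occurs in that set, which has negligible probability.
\end{proof}

\begin{corollary}\label{cor:curve}
Assume that one-way functions exist. Fix $R\in(0,1)$ and $\eps\ge0$, and consider the tasks in the unit ball that have an $R$-robust classifier of polynomial size. If $\eps<\eps^*(R)$, some learner achieves $\eps$-robust accuracy $0.98$, with probability $0.99$, on each of them. If $\eps>\eps^*(R)$, or if $\eps=0$ and $R<1/\sqrt2$, every learner has expected $\eps$-robust accuracy at most $\frac12+N^{-\omega(1)}$ on one of them.
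\end{corollary}

\begin{proof}
The first part is Proposition~\ref{prop:upper} with $r=1$, $\Delta=2$ and $\gamma$ small. For the second, scale the task of Theorem~\ref{thm:owf} to the unit sphere. Learners then fail at radius $\mu=\lambda/\sqrt{1+\lambda^2}$, while the squared radius of the classifier tends to $(1+\mu^2)/2$. Choose $\lambda$ so that $\mu\le\eps$ and $\mu^2>2R^2-1$.
\end{proof}

If one normalizes the diameter of the supports to $1$, as BLPR do, the same argument gives the curve $\sqrt{\max\{R^2-1/4,0\}}$. The threshold is then half the diameter.

\section{Adversarial examples and noisy linear codes}\label{sec:main}

We now want a task that still matches Proposition~\ref{prop:upper}, but whose classifier is the sign of a \emph{network}
\[
F(z)=\alpha_0+\sum_j\alpha_j\max\{\ip{\omega_j}{z}+\theta_j,\ 0\}.
\]
The \emph{size} of $F$ is its number of nonzero parameters. The idea is to use a linear code with too many words for an efficient learner, yet few enough that a polynomial of low degree measures the correlation with the nearest one. The argument works for every $\ell_p$ norm, so we fix $p\in[1,\infty)$. Logarithms are in base $2$.

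Here is the construction. Fix $\eta\in(0,1/2)$ and $\Lambda\ge0$, and let $N=n+m$ with $0\le m\le\Lambda n$. We split $x\in\R^N$ as $(x',x'')\in\R^n\times\R^m$. For a matrix $A\in\F_2^{n\times k}$ with rows $a_1,\dots,a_n$, let $c_s=((-1)^{\ip{a_i}{s}})_{i\le n}$ for $s\in\F_2^k$. The task indexed by $A$ is the following.
\begin{itemize}
\item Under $\cD_0$, $x'$ is uniform on $\{\pm1\}^n$ and $x''=-\one$.
\item Under $\cD_1$, $x'$ is $c_s$ for a uniform $s$, with each sign flipped independently with probability $\eta$, and $x''=\one$.
\end{itemize}
The case $m=0$ is ``uniform against pseudo-random''. Larger values of $m$ will trace the curve \eqref{eq:curve}.

\paragraph{Assumption LPN$_\eta$.} \emph{For every constant $C$ and all large $k$, no circuit of size $2^{C\sqrt k}$ distinguishes $(A,As+e)$ from $(A,u)$ with advantage more than $2^{-C\sqrt k}$. Here $A$ has $k$ columns and $\lfloor2^{C\sqrt k}\rfloor$ rows, $A,s,u$ are uniform over $\F_2$, and $e$ has independent Bernoulli$(\eta)$ entries.}

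\medskip
This is the subexponential assumption of \cite{CG}, stated for circuits. The best known attack takes time $2^{O(k/\log k)}$ \cite{BKW}. We use the assumption to choose $k=k(n)$. Let $k_j$ be the point from which it holds with $C=j^2$. Let $j=j(n)$ be the largest integer $j\le\sqrt{\log n}$ with $k_j\le\log n$, and put $k=\lceil(\log n/j)^2\rceil$. Then $j\to\infty$, $k\ge k_j$ and $2^{j^2\sqrt k}\ge n^j$. Consequently
\begin{equation}\label{eq:k}
\log n\le k=o(\log^2n),
\end{equation}
and when $A$ has $n$ rows, circuits of size $\mathrm{poly}(n)$ have advantage $n^{-\omega(1)}$.

Call $A$ \emph{balanced} if $|\ip{c_s}{\one}|\le n^{3/4}$ for all $s\ne0$. By Hoeffding's inequality, a uniform $A$ is balanced except with probability $2^{k+1}e^{-\sqrt n/2}$. The two classes are separated by the score
\[
\Phi_A(x)=\max_s|\ip{x'}{c_s}|+\ip{x''}{\one}.
\]
Although this is a maximum over $2^k$ words, a small network compares it with a threshold, and does so robustly. This fact is unconditional.

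\begin{theorem}\label{thm:net}
Fix $\gamma\in(0,1)$. Let $\log n\le k\le\log^2n$, let $A$ be balanced, and let $\tau\in[0,n]$. There is a network $F$ of size $2^{O(k/\log n)}\,n\log n$, with parameters of magnitude $2^{O(k/\log n)}$, such that for all $x\in\{\pm1\}^N$ and $z\in\R^N$,
\[
\|z-x\|_p^p\le|\Phi_A(x)-\tau|-\gamma n
\quad\Longrightarrow\quad
\operatorname{sign}(\Phi_A(x)-\tau)\cdot F(z)\ge1 .
\]
The implied constants depend only on $p,\gamma,\Lambda$.
\end{theorem}

Because of the margin $1$, the parameters and the input may be rounded to $O(\log n)$ bits. So the sign of $F$ is also a Boolean circuit of polynomial size.

The proof uses two lemmas. The first approximates $M(y)=\max_s|\ip{y}{c_s}|/n$ by means of a polynomial. The distribution $\nu$ in its proof and the identity \eqref{eq:dual} are those of \cite{BCLV}. In our range of parameters, the decoder of \cite{BCLV} is shown to have polynomial size only when the far words have correlation $o(1)$ with every codeword, and a perturbed uniform point does not satisfy this promise. The upper bound in \eqref{eq:sandwich} is what removes it.

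\begin{lemma}\label{lem:poly}
Let $A$ be balanced, let $t_0=2\lceil2k/\log n\rceil$, and let $t>t_0$ be even. There are $Z\in[1,2]$ and a distribution $\nu$ on $[n]^t$, each of whose $t$ marginals gives mass at most $2/n$ to every point, such that $P(y)=Z\,\E_{w\sim\nu}\prod_{j\le t}y_{w_j}$ satisfies
\begin{equation}\label{eq:sandwich}
M(y)^t\le P(y)\le2M(y)^{t-t_0}\qquad\text{for all }y\in[-1,1]^n .
\end{equation}
\end{lemma}

\begin{proof}
For $d\ge1$ let $W_d=\{w\in[n]^d:a_{w_1}+\dots+a_{w_d}=0\}$. Expanding the power and summing the characters gives
\begin{equation}\label{eq:dual}
P_d(y):=\sum_s\Big(\frac{\ip{y}{c_s}}{n}\Big)^d=\frac{2^k}{n^d}\sum_{w\in W_d}\prod_{j\le d}y_{w_j}.
\end{equation}
Put $\beta_s=\ip{\one}{c_s}/n$. We have $\beta_0=1$, and since $A$ is balanced, $\sum_s|\beta_s|^d\le1+2^kn^{-d/4}\le2$ for all $d\ge t_0$. Let $\nu$ be uniform on $W_t$ and let $Z=P_t(\one)\in[1,2]$, so that $P=P_t$. The same expansion with $w_1$ fixed gives
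\[
\nu(w_1=i)=\frac1{nZ}\sum_sc_s(i)\,\beta_s^{\,t-1}\le\frac2n,
\]
and all marginals are equal by symmetry.

The lower bound in \eqref{eq:sandwich} holds because $t$ is even. Since $t_0$ is also even, $P_t(y)\le M(y)^{t-t_0}P_{t_0}(y)$. By \eqref{eq:dual}, $P_{t_0}$ has nonnegative coefficients. Hence $P_{t_0}(y)\le P_{t_0}(\one)\le2$ on the whole of $[-1,1]^n$.
\end{proof}

The second lemma turns such averages of products into networks, by the method of Barron \cite{Barron}. The bound on the marginals keeps the size almost linear.

\begin{lemma}\label{lem:sparse}
Fix an integer $K\ge2$. Let $f_1,\dots,f_N$ be real-valued functions of the form $f_i(v)=\sum_{|\ell|\le K}b_{i,\ell}\,e^{\mathrm i\pi\ell v/2}$ with $|b_{i,\ell}|\le K$. Let $\nu$ be a distribution on $[N]^t$ whose marginals give mass at most $K/N$ to every point, and let $g(z)=\E_{w\sim\nu}\prod_{j\le t}f_{w_j}(z_{w_j})$. For every $\zeta\in(0,1)$ there is a network $F$ with $|F(z)-g(z)|\le\zeta$ whenever $\|z\|_1\le2N$. It has size $(2^t/\zeta)^{O(1)}N\log N$ and parameters of magnitude $(2^t/\zeta)^{O(1)}$.
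\end{lemma}

\begin{proof}
Draw $w\sim\nu$ and, independently, a uniform $\ell\in\{-K,\dots,K\}^t$. With $\mathbf e_i$ the standard basis, define $\omega,\xi,\theta$ by
\[
\omega=\frac\pi2\sum_j\ell_j\mathbf e_{w_j},\qquad
\xi e^{\mathrm i\theta}=(2K+1)^t\prod_jb_{w_j,\ell_j},\qquad \xi\ge0,\quad|\theta|\le\pi .
\]
Expanding the product and taking real parts gives $g(z)=\E\,\xi\cos(\ip\omega z+\theta)$. We have $\xi\le V:=(3K^2)^t$. The vector $\omega$ has at most $t$ nonzero entries, and $\|\omega\|_1\le2Kt$. For $\|z\|_1\le2N$ the bound on the marginals gives $\E|z_{w_j}|\le2K$, so
\begin{equation}\label{eq:moment}
\E|\ip\omega z+\theta|\le4K^2t+\pi\le5K^2t .
\end{equation}

Let $\delta=\zeta/(6V)$, and let $D$ be the least multiple of $\delta$ that is at least $5K^2t/\delta$. Let $\sigma$ interpolate the cosine linearly between the multiples of $\delta$ in $[-D,D]$, and extend it continuously by constants. Then $\sigma$ is $1$-Lipschitz, bounded by $1$, and within $\delta$ of the cosine on $[-D,D]$. It is a constant plus a combination of $O(D/\delta)$ ReLUs with coefficients of magnitude at most $2$. By \eqref{eq:moment} and Markov's inequality, $\tilde g(z)=\E\,\xi\sigma(\ip\omega z+\theta)$ is within $3V\delta$ of $g(z)$ for $\|z\|_1\le2N$.

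Let $F$ be the average of $T$ independent copies of $\xi\sigma(\ip\omega z+\theta)$. Both $F$ and $\tilde g$ are $2KtV$-Lipschitz for the $\ell_\infty$ norm. The box $[-2N,2N]^N$ has a $\delta/(2Kt)$-net in this norm with $\exp(O(N\log(Nt/\delta)))$ points. Take $T=O(\delta^{-2}N\log(Nt/\delta))$. By Hoeffding's inequality and a union bound, some outcome has $|F-\tilde g|\le V\delta$ on the net, and hence $|F-\tilde g|\le3V\delta$ on the box. The total error is at most $6V\delta=\zeta$, and the size of $F$ is $O(TtD/\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
\emph{From $\ell_p$ to $\ell_1$.} Rounding the coordinates of $z$ to signs would lose a factor $2$ in $\|z-x\|_p^p$. We use a soft rounding that loses nothing. Let $\psi(v)=1-|v-1|^p$ on $[0,2]$, extended to $\R$ by $\psi(v+2)=-\psi(v)$. This function is continuous, odd, of period $4$, and bounded by $1$. We claim that
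\begin{equation}\label{eq:psi}
|\psi(v)-a|\le|v-a|^p\qquad\text{for all }v\in\R,\ a\in\{\pm1\}.
\end{equation}
By oddness we may take $a=1$. If $|v-1|\le1$ there is equality. If $|v-1|=1+u$ with $u\in[0,1]$, the left side is $2-(1-u)^p$, which is at most $(1+u)^p$ by convexity. If $|v-1|\ge2$, the left side is at most $2\le2^p$.

By Fej\'er's theorem there is a real trigonometric polynomial $f$ of period $4$, depending only on $p,\gamma,\Lambda$, with $|f|\le1$ and $|f-\psi|\le\gamma/(2+2\Lambda)$. Let $x,z$ satisfy the hypothesis of the theorem, put $\chi=\operatorname{sign}(\Phi_A(x)-\tau)$, and let $y=(f(z_i))_{i\le N}$. By \eqref{eq:psi}, $\|y-x\|_1\le\|z-x\|_p^p+\gamma n/2$. The score $\Phi_A$ is $1$-Lipschitz for $\ell_1$, so $\chi\cdot(\Phi_A(y)-\tau)\ge\gamma n/2$. In other words,
\begin{equation}\label{eq:gap}
\chi\cdot\big(M(y')-Q(y)\big)\ge\gamma/2,\qquad\text{where }Q(y)=\frac{\tau-\ip{y''}{\one}}{n}.
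\end{equation}

\emph{A polynomial with the right sign.} Choose an integer $L=L(\gamma)\ge2$ such that $2^{1/L}v^{(L-1)/(L+1)}\le v+\gamma/4$ for all $v\in[0,1]$. Apply Lemma~\ref{lem:poly} with $t=Lt_0=O(k/\log n)$. Since $M(y')\in[0,1]$ and $\frac{t-t_0}{t+1}\ge\frac{L-1}{L+1}$, we get
\[
M(y')\le P(y')^{1/(t+1)}\le M(y')+\gamma/4 .
\]
With \eqref{eq:gap} this gives $\chi\cdot(P(y')^{1/(t+1)}-Q(y))\ge\gamma/4$. As $t+1$ is odd, the function $v^{t+1}$ increases by at least $2(\gamma/8)^{t+1}$ over any interval of length $\gamma/4$. Setting $\zeta=\frac12(\gamma/8)^{t+1}$, we obtain
\begin{equation}\label{eq:H}
\chi\cdot\big(P(y')-Q(y)^{t+1}\big)\ge4\zeta .
\end{equation}

\emph{The network.} For a constant $K=K(p,\gamma,\Lambda)$, Lemma~\ref{lem:sparse} applies to both $P(y')/Z$ and $Q(y)^{t+1}$, viewed as functions of $z$. For the first, take $f_i=f$ and the distribution $\nu$ of Lemma~\ref{lem:poly}. For the second, take the uniform distribution on $[N]^{t+1}$, with $f_i=\tau/n$ for $i\le n$ and $f_i=\tau/n-(N/n)f$ for $i>n$. Let $F_1,F_2$ be the resulting networks with error $\zeta$, and set $F=(ZF_1-F_2)/\zeta$. Since $1/\zeta=2^{O(t)}$, its size and parameters are as stated.

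Finally, $\|z-x\|_p^p\le|\Phi_A(x)-\tau|\le N$, so H\"older's inequality gives $\|z\|_1\le2N$. Hence $\zeta F(z)$ is within $3\zeta$ of $P(y')-Q(y)^{t+1}$, and \eqref{eq:H} yields $\chi F(z)\ge1$.
\end{proof}

We can now list the properties of the task, with the same letters as in BLPR. Balls are taken in $\ell_p$.

\begin{theorem}\label{thm:main}
Fix $p\in[1,\infty)$, $\Lambda\ge0$ and $\eta,\gamma>0$ with $\eta+\gamma<1/2$. Assume LPN$_\eta$, choose $k$ as above, let $0\le m\le\Lambda n$, and define $R$ by
\[
R^p=m+\big(\tfrac12-\eta-\gamma\big)n .
\]
\begin{enumerate}
\item[a.] For every balanced $A$, an algorithm with unbounded time and no knowledge of $A$ finds a network as in b from $O(\log^4n)$ samples, with probability $1-o(1)$.
\item[b.] For every balanced $A$, a ReLU network with one hidden layer and size $n^{1+o(1)}$ has $R$-robust accuracy $1-e^{-\Omega(n)}$.
\item[c.] If $m=0$, every learner, even one that is given $A$, has accuracy at most $\frac12+n^{-\omega(1)}$ on unperturbed examples. This holds with probability $1-n^{-\omega(1)}$ over a uniform $A$ and the run of the learner.
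\item[c'.] For every $m$, the same bound holds for the $m^{1/p}$-robust accuracy.
\item[d.] If $m\ge1$, the last coordinate classifies unperturbed examples without error.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with b. By Hoeffding's inequality, together with a union bound over $s$ in the case of $\cD_0$, each of the following holds with probability $1-e^{-\Omega(n)}$, uniformly in $A$:
\begin{equation}\label{eq:scores}
\Phi_A(x)\le\frac{\gamma n}3-m\quad(x\sim\cD_0),\qquad
\Phi_A(x)\ge(1-2\eta)n+m-\frac{\gamma n}3\quad(x\sim\cD_1).
\end{equation}
Take $\tau=(\frac12-\eta)n$. In both cases the score is on the correct side of $\tau$, at distance at least $R^p+2\gamma n/3$. Apply Theorem~\ref{thm:net} with $\gamma/3$ in place of $\gamma$. The network has size $n^{1+o(1)}$ by \eqref{eq:k}. This proves b, and leaves a slack of $\gamma n/3$ in the score.

For a, draw $J=\lceil Ck^2\rceil$ samples of $\cD_1$, for a constant $C$ chosen below. Written over $\F_2$, their first $n$ coordinates form a matrix $X=AS+E$, where $S$ has independent uniform columns $s_1,\dots,s_J$ and $E$ is the noise. The algorithm finds a balanced $A'\in\F_2^{n\times k}$ and an $S'\in\F_2^{k\times J}$ that minimize the Hamming distance from $A'S'$ to $X$. It outputs the network of b for $A'$.

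A fixed matrix that differs from $AS$ in $D$ entries is as close to $X$ as $AS$ is only if the noise hits at least half of these entries. This has probability at most $\exp(-2(\frac12-\eta)^2D)$. There are at most $2^{k(n+J)}\le4^{kn}$ candidates. So with probability $1-o(1)$, the matrices $A'S'$ and $AS$ differ in at most $C_\eta kn$ entries, where $C_\eta$ depends only on $\eta$. Then for at least $3J/4$ indices $j$, the word $As_j$ is within Hamming distance $4C_\eta kn/J$ of the code generated by $A'$.

Except with probability $2^ke^{-J/8}$, no hyperplane of $\F_2^k$ contains $3J/4$ of the $s_j$. The $s_j$ at the indices just found therefore span $\F_2^k$, and every $s$ is a sum of at most $k$ of them. With $C=24C_\eta/\gamma$, every word $As$ is thus within Hamming distance $\gamma n/6$ of the code generated by $A'$. It follows that $\Phi_{A'}\ge\Phi_A-\gamma n/3$ on the cube. The slack absorbs this loss in the second inequality of \eqref{eq:scores}. The first inequality holds for every matrix, in particular for $A'$. This proves a.

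For c' and its special case c, let $h$ be the output of the learner, and put
\[
\delta=\Pr_{x\sim\cD_1}\big(h(x',0)=1\big)-\Pr_{x\sim\cD_0}\big(h(x',0)=1\big).
\]
Since $\|x-(x',0)\|_p=m^{1/p}$, the $m^{1/p}$-robust accuracy of $h$ is at most $(1+\delta)/2$. Consider the following distinguisher for an LPN challenge $(A,x')$, written with signs. It generates samples from $A$ and runs the learner. It then draws a uniform label $b$ and a fresh example $\tilde x\sim\cD_b$. It outputs $h(x',0)$ if $h(\tilde x',0)=b$, and $1-h(x',0)$ otherwise. Given $A$ and $h$, the first case has probability $(1+\delta)/2$, so the advantage is $\E\,\delta^2$. Hence $\E\,\delta^2=n^{-\omega(1)}$, and Markov's inequality gives the claim. Property d is immediate.
\end{proof}

As in BPR, one can also append to the task with $m=0$ a single coordinate $\pm\eps$ carrying the label. The network ignores this coordinate, so a, b and d hold, and c' holds at the arbitrarily small radius $\eps$. For $m=0$, the choice $p=1$ tolerates a fraction $\frac14-\frac{\eta+\gamma}2$ of flipped bits. A large constant $p$ tolerates $\ell_\infty$ perturbations of any fixed size below $1$.

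We end by checking that the parameters of Theorem~\ref{thm:main} cannot be improved. Take $p=2$.
\begin{enumerate}
\item \emph{Radius.} The examples have norm $\sqrt N$, learners fail at radius $\sqrt m$, and $2R^2-N=m-2(\eta+\gamma)n$. If LPN$_\eta$ holds for every constant $\eta\in(0,1/2)$, then taking $\eta$ and $\gamma$ small gives the whole lower bound of Corollary~\ref{cor:curve} with networks of size $N^{1+o(1)}$ as classifiers. Proposition~\ref{prop:upper} matches it.
\item \emph{Depth.} Without a hidden layer the classifier is a halfspace. Then $\|v\|\ge2R$ in the proof of Proposition~\ref{prop:upper}, and the same algorithm reaches radius $R-\gamma\Delta$.
\item \emph{Size.} A classifier that reads at most $R^2$ coordinates is defeated by setting them to zero, so size $\Omega(N)$ is necessary.
\end{enumerate}

\end{document}
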